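\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amssymb}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\smallskip}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Rep}{\mathrm{Rep}}
\newcommand{\SPC}{\mathrm{SPC}}

\begin{document}

\title{Repetition Minimizes Mutual Information over Symmetric Channels among Binary Linear Codes That Split into Information Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a binary message is sent $m$ times over a binary-input memoryless symmetric channel, each time after an invertible linear map. We show that, for a uniform message, the mutual information is smallest when the maps coincide, that is, for plain repetition. Repetition also maximizes the conditional R\'enyi entropy of every order in $(0,1]$, although not the block error probability. Dually, among codes whose dual splits into $m$ information sets, the direct sum of single parity-check codes is the worst at every order, including block error. Consequently, the two classical information combining problems bound the mutual information of every binary linear code from below, through the slopes of its weight hierarchy. When the slopes are integers the bound is the best possible. Finally, for an arbitrary finite source and channel, we show that the information bottleneck curve determines the mutual information of $m$ repeated observations within a factor $1-1/e$, and that this constant in our bound is sharp.
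\end{abstract}

\section{Introduction}

A channel $Q$ is more capable than a channel $P$ on the same input alphabet if it delivers at least as much mutual information under every input distribution. Comparisons of this kind let us trade a mutual information that we cannot compute for one that we can.

We are interested in the mutual information $I_W(C)$ between a uniform codeword of an $[n,k]$ binary linear code $C$ and the output of a binary-input memoryless symmetric (BMS) channel $W$ of capacity $t$. The usual approach is to replace $W$ by a binary erasure channel (BEC). Write $I_{\mathrm{BEC}}^{(\tau)}(C)$ for the mutual information over the BEC of capacity $\tau$, and $h$ for the binary entropy function. All logarithms are to base $2$. Improving an inequality of Samorodnitsky~\cite{Sam16} in the case of linear codes, Erez, Ordentlich and Shamai~\cite{EOS} proved that
\begin{align}
\frac{t}{\eta_t}\, I_{\mathrm{BEC}}^{(\eta_t)}(C)\leq I_W(C)\leq I_{\mathrm{BEC}}^{(t)}(C),
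\label{eq:EOS}
\end{align}
where $\eta_t=(1-2h^{-1}(1-t))^2$. More recently, Hassani, Kudekar, Mondelli and Urbanke~\cite{HKMU} proved that
\begin{align}
I_W(C)\geq I_{\mathrm{BEC}}^{(1-Z)}(C),
\label{eq:HKMU}
\end{align}
where $Z$ is the Bhattacharyya parameter of $W$.

For two codes there is no need to change the channel: the repetition code $\Rep_m$ and the single parity-check code $\SPC_m$, both of length $m$. Their mutual information is the subject of \emph{information combining}~\cite{LH06,SSZ05}, where one fixes the code and looks for the extremal channel. In~\cite{EOS}, information combining appears as a special case of the problem for linear codes. Here we fix the channel and look for the extremal code, and we find that this special case controls the general one.

The rate alone says little, since a code may spend almost all of its redundancy on one bit. We exclude this by asking that the coordinates split into $m$ information sets. Equivalently, the encoder is
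\begin{align*}
u\mapsto (A_1u,\ldots,A_mu),
\end{align*}
where $A_1,\ldots,A_m$ are invertible $k\times k$ binary matrices. Parallel concatenations of invertible rate-one linear encoders have this form. So does every cyclic code of rate $1/m$, up to the order of the coordinates. Our main result is that for all such codes and all BMS channels,
\begin{align}
I_W(C)\geq k\cdot I_W(\Rep_m).
\label{eq:intro}
\end{align}
If $0<t<1$, only repetition attains equality. Moreover, such a code is more capable than repetition preceded by a random change of basis that is known to the receiver. The comparison therefore survives concatenation with any outer code, linear or not.

Three cases of~\eqref{eq:intro} follow from known tools. For the BEC it follows from Shearer's lemma. For the Gaussian channel it follows from the joint concavity of mutual information in the signal-to-noise ratios of the coordinates~\cite{PP09}. For the binary symmetric channel (BSC) with $m=2$ it follows from Mrs.\ Gerber's Lemma~\cite{WZ73}.

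These arguments do not reach the BSC with $m=3$. Take crossover probability $0.1$. From our assumption on $C$, the bounds~\eqref{eq:EOS} and~\eqref{eq:HKMU} guarantee about $0.79k$ and $0.78k$ bits, and Mrs.\ Gerber's Lemma, applied block by block, guarantees about $0.84k$. The exact minimum, given by~\eqref{eq:intro}, is about $0.86k$. Kireeva and Mourrat~\cite{KM24} showed that the Gaussian concavity property breaks down for general channels. We will also see that the analogue of~\eqref{eq:intro} for block error probability is false.

Our proof shows that a small part of the Gaussian concavity does hold for every BMS channel. Observing two correlated bits once each is at least as informative as choosing one of them at random and observing it twice. For linear functions of the message this is enough, because two bases can be merged by exchanging one pair of vectors at a time. The merging procedure is the swap rounding of Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ10}.

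The same method shows that $\SPC_m$ is extremal when the dual code splits into $m$ information sets, and it extends to R\'enyi entropies. In Section~\ref{sec:app} we remove the assumption on $C$. Every binary linear code has slopes $\mu_1,\ldots,\mu_k$, read off from its generalized Hamming weights, and we prove that
\begin{align}
\sum_{r=1}^k I_{\mu_r}\leq I_W(C)\leq \sum_{r=1}^k\min\{1,t\mu_r\},
\label{eq:introslopes}
\end{align}
where $I_\mu$ is the linear interpolation of $m\mapsto I_W(\Rep_m)$. For integer slopes neither side can be improved. This is a counterpart for codes of the question of Regev and Stephens-Davidowitz~\cite{RSD17}, whether $\mathbb{Z}^n$ is exactly extremal among stable lattices. We do not claim that the lower bound is tight for non-integer slopes. Also, \eqref{eq:introslopes} uses only the slopes, so for a particular code that is known to be good on the BEC, \eqref{eq:EOS} or~\eqref{eq:HKMU} may give more.

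Section~\ref{sec:comb} treats repetition of an arbitrary finite source over an arbitrary finite channel. There we extend the information combining bound of~\cite[Theorem 2]{EOS} to one that is always within a factor $1-1/e$ of the truth.

\section{Main Result}

\begin{definition}[BMS channels]
On input $x\in\F$, a BMS channel $W$ outputs $(\Theta,x+N)$. The pair $(\Theta,N)$ is independent of the input, the \emph{reliability} $\Theta$ lies in $[0,1]$, and $\Pr(N=1|\Theta)=(1-\Theta)/2$. Different uses of $W$ have independent copies of $(\Theta,N)$.
\end{definition}

Every binary-input output-symmetric channel takes this form after passing to a sufficient statistic. The two information combining sequences of $W$ are
\begin{align*}
I_m=I_W(\Rep_m),\qquad J_m=1-\E\, h\Big(\frac{1-\Theta_1\cdots\Theta_m}{2}\Big),
\end{align*}
with $I_0=0$ and $J_0=1$. Note that $I_1=J_1=t$.

Let $g_1,\ldots,g_n\in\F^k$ be the columns of a generator matrix of $C$. A message $U\in\F^k$ is encoded as $X_i=\langle g_i,U\rangle$, and $Y^n$ denotes the channel output. By symmetry, shifting $C$ by a fixed vector changes none of the quantities below. A set $T\subset[n]$ is \emph{independent} if the vectors $g_i$, $i\in T$, are linearly independent. It is an \emph{information set} if also $|T|=k$. We say that $C$ \emph{splits into $m$ information sets} if $[n]$ is the disjoint union of $m$ such sets. For disjoint sets $T_1,\ldots,T_m\subset[n]$ we put
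\begin{align*}
\ell_r=|\{j:|T_j|\geq r\}|,\qquad r\geq 1.
\end{align*}

\begin{theorem}
\label{thm:main}
Let $C$ be an $[n,k]$ binary linear code and let $W$ be a BMS channel of capacity $t$.
\begin{itemize}
\item[(a)] If $T_1,\ldots,T_m$ are disjoint independent sets, then
\begin{align}
I_W(C)\geq\sum_{r=1}^k I_{\ell_r}.
\label{eq:main}
\end{align}
\item[(b)] If $C$ splits into $m$ information sets, then $I_W(C)\geq kI_m$. For $0<t<1$, equality holds if and only if $C$ is, up to the order of the coordinates, the direct sum of $k$ copies of $\Rep_m$.
\item[(c)] Under the assumption of (b), there is a random invertible matrix $\mathbf{A}$ with the following property. Its law depends only on the generator matrix and the splitting. For every distribution of $U$, with $U$ independent of $\mathbf{A}$,
\begin{align*}
I(U;Y^n)\geq I(U;\tilde Y^n|\mathbf{A}),
\end{align*}
where $\tilde Y^n$ is the output when each bit of $\mathbf{A}U$ is sent $m$ times over $W$.
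\end{itemize}
\end{theorem}

\begin{remark}
\label{rem:block}
In (c), ``more capable'' cannot be strengthened to degradation. The code $\{(a,a,b,b,a+b,a+b)\}$ splits into three information sets. It has $1,6,7,2$ cosets of minimum weight $0,1,2,3$, respectively. On the BSC with crossover probability $0<p<1/2$, put $x=p/(1-p)$. The optimal decoder is correct with probability
\begin{align*}
(1-p)^6(1+6x+7x^2+2x^3)<(1-p)^6(1+3x)^2.
\end{align*}
The right-hand side is the same probability for two copies of $\Rep_3$. Repetition thus has less mutual information than this code, and yet a smaller block error probability.
\end{remark}

For codes of high rate, the single parity-check code takes the place of the repetition code.

\begin{theorem}
\label{thm:dual}
Let $C$ and $W$ be as in Theorem~\ref{thm:main}, and let $T_1,\ldots,T_m$ be disjoint independent sets of the dual code $C^\perp$. Then
\begin{align}
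I_W(C)\geq nt-\sum_{r=1}^{n-k}J_{\ell_r}.
\label{eq:dual}
\end{align}
In particular, if $C^\perp$ splits into $m$ information sets, then $I_W(C)\geq(n-k)\,I_W(\SPC_m)$.
\end{theorem}

For the BSC, the last assertion also follows by iterating Mrs.\ Gerber's Lemma.

Both theorems extend beyond Shannon entropy. For $\alpha\in(0,\infty)\setminus\{1\}$ and $q=1/\alpha$, Arimoto's conditional entropy~\cite{Ari77} of a uniform codeword is $H_\alpha(C)=\frac{1}{q-1}\log M_q(C)$, where
\begin{align*}
M_q(C)=\E\Big[\Big(\sum_{x\in C}\Pr(X^n=x|Y^n)^{1/q}\Big)^q\Big].
\end{align*}
We set $H_1(C)=k-I_W(C)$. The limit $H_\infty(C)$ is minus the logarithm of the optimal probability of correct decoding.

\begin{theorem}
\label{thm:renyi}
Let $C$ and $W$ be as in Theorem~\ref{thm:main}.
\begin{itemize}
\item[(a)] If $C$ splits into $m$ information sets, then $H_\alpha(C)\leq kH_\alpha(\Rep_m)$ for all $0<\alpha\leq1$.
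\item[(b)] If $C^\perp$ splits into $m$ information sets, then $H_\alpha(C)\leq (n-k)H_\alpha(\SPC_m)$ for all $0<\alpha\leq\infty$.
\end{itemize}
\end{theorem}

\begin{remark}
Gallager's function of the channel from $U$ to $Y^n$ is $E_0(\rho)=\rho\,(k-H_{1/(1+\rho)}(C))$. By (a), among inner codes that split into $m$ information sets, repetition has the smallest $E_0(\rho)$ for every $\rho\geq0$. It therefore has the smallest random coding and sphere packing exponents. By Remark~\ref{rem:block}, (a) is false at $\alpha=\infty$.
\end{remark}

The proofs share one combinatorial step. Describe a multiset of vectors of $\F^d$ by its multiplicity function $\nu:\F^d\to\{0,1,2,\ldots\}$, and let $e_v$ be the indicator of $v$. We call a real function $F(\nu)$ \emph{exchange-concave} if, for all $\nu,v,w$,
\begin{align}
2F(\nu+e_v+e_w)\geq F(\nu+2e_v)+F(\nu+2e_w).
\label{eq:exchange}
\end{align}
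For a tuple $\cB=(\cB_1,\ldots,\cB_m)$ of subsets of $\F^d$, let $\nu_{\cB}(v)$ be the number of sets containing $v$. We call $\cB$ \emph{nested} if its sets are totally ordered by inclusion. The following form of swap rounding~\cite{CVZ10} is proved in the Appendix.

\begin{lemma}
\label{lem:round}
Let $\cB_1,\ldots,\cB_m$ be linearly independent subsets of $\F^d$. There is a random nested tuple $\cB'$ of linearly independent sets, with $|\cB_j'|=|\cB_j|$ for all $j$, such that
\begin{align*}
F(\nu_{\cB})\geq\E F(\nu_{\cB'})
\end{align*}
for every exchange-concave $F$. The inequality is strict if $\cB$ is not nested and~\eqref{eq:exchange} is strict for all $\nu$ and all distinct nonzero $v,w$.
\end{lemma}

If $|\cB_j|=|T_j|$ for all $j$, then $\nu_{\cB'}$ is supported on linearly independent vectors, and its nonzero values are the nonzero numbers among $\ell_1,\ell_2,\ldots$. We use this in all three proofs.

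The analytic step for Theorem~\ref{thm:main} is a data processing inequality in which the processing comes \emph{before} the channel.

\begin{lemma}
\label{lem:sdpi}
Let $V-A-B$ be a Markov chain in which $A$ and $B$ are bits, and let $\lambda=|P_{B|A}(1|1)-P_{B|A}(1|0)|$. Let $Y_A$ and $Y_B$ be the outputs of a BMS channel $W$ on inputs $A$ and $B$, with noise independent of $(V,A,B)$. Then
\begin{align*}
I(V;Y_B)\leq\lambda\, I(V;Y_A).
\end{align*}
\end{lemma}

\begin{proof}
Both sides are averages over the reliability, so we may fix $\Theta=\theta$. If $\lambda=0$, then $B$ is independent of $V$. Assume $\lambda>0$. Complementing $B$ does not change $I(V;Y_B)$. We may therefore assume that
\begin{align*}
\E[(-1)^B|A]=\lambda(-1)^A+(1-\lambda)b
\end{align*}
for some $b\in[-1,1]$. Put $M=\E[(-1)^A|V]$ and
\begin{align*}
\varphi(x)=1-h\Big(\frac{1-\theta x}{2}\Big),\qquad \psi(x)=\varphi(\lambda x+(1-\lambda)b).
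\end{align*}
Then $I(V;Y_A)=\E\varphi(M)-\varphi(\E M)$ and $I(V;Y_B)=\E\psi(M)-\psi(\E M)$. We have $\varphi''(x)=\theta^2\log(e)/(1-\theta^2x^2)$. The function $1-\theta^2x^2$ is concave and nonnegative on $[-1,1]$, so
\begin{align*}
1-\theta^2(\lambda x+(1-\lambda)b)^2\geq\lambda(1-\theta^2x^2).
\end{align*}
It follows that $\psi''\leq\lambda\varphi''$ on $(-1,1)$. Thus $\lambda\varphi-\psi$ is convex on $[-1,1]$, and Jensen's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix any distribution of $U$. Let $D$ be the collection of outputs obtained by sending $\langle z,U\rangle$ over $W$ exactly $\nu(z)$ times, for each $z\in\F^k$. Set $F(\nu)=I(U;D)$. We show that $F$ is exchange-concave.

Put $A=\langle v,U\rangle$ and $B=\langle w,U\rangle$. Let $Y_A,Y_A'$ and $Y_B,Y_B'$ be further outputs of $W$ on inputs $A$ and $B$. Any two of these four outputs, say $Y$ and $Y'$, are independent given $(U,D)$. Hence
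\begin{align*}
I(U;Y,Y'|D)=I(U;Y|D)+I(U;Y'|D)-I(Y;Y'|D).
\end{align*}
Apply this to the three terms of~\eqref{eq:exchange}. The terms that involve a single output cancel, and we are left with
\begin{align}
&2F(\nu+e_v+e_w)-F(\nu+2e_v)-F(\nu+2e_w)\nonumber\\
&\quad=\big[I(Y_A;Y_A'|D)-I(Y_A;Y_B|D)\big]\nonumber\\
&\qquad+\big[I(Y_B;Y_B'|D)-I(Y_A;Y_B|D)\big].
\label{eq:gap}
\end{align}
Given $D=d$, the triple $Y_A-A-B$ is a Markov chain. Lemma~\ref{lem:sdpi} with $V=Y_A$ gives
\begin{align}
I(Y_A;Y_B|D=d)\leq\lambda_d\, I(Y_A;Y_A'|D=d)
\label{eq:cond}
\end{align}
for some $\lambda_d\leq1$. The first bracket in~\eqref{eq:gap} is therefore nonnegative. So is the second, by the same argument with $A$ and $B$ interchanged.

Now let $\cB_j=\{g_i:i\in T_j\}$. Discarding the outputs outside $\bigcup_jT_j$ and applying Lemma~\ref{lem:round}, we obtain
\begin{align}
I(U;Y^n)\geq F(\nu_{\cB})\geq\E F(\nu_{\cB'}).
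\label{eq:rounded}
\end{align}
For uniform $U$, linearly independent functionals of $U$ are independent fair bits. Thus $F(\nu_{\cB'})=\sum_rI_{\ell_r}$ for every outcome $\cB'$, which proves (a) and the inequality in (b).

If all $T_j$ are information sets, then all $\cB_j'$ equal one random basis. Let $\mathbf{A}$ have this basis as its rows. Then~\eqref{eq:rounded} is (c).

It remains to find the cases of equality in (b). Let $U$ be uniform, let $0<t<1$, and let $v,w$ be distinct and nonzero. Since $t<1$, with positive probability all reliabilities in $D$ are below $1$. For such $d$ the posterior of $U$ has full support. Then $(A,B)$ takes all four values with positive probability, so $\lambda_d<1$. Since $t>0$, we also have $I(Y_A;Y_A'|D=d)>0$. By~\eqref{eq:gap} and~\eqref{eq:cond}, the inequality~\eqref{eq:exchange} is strict. Lemma~\ref{lem:round} now gives $I_W(C)>kI_m$ unless $\cB_1=\cdots=\cB_m$. In that case $C$ is a direct sum of $k$ copies of $\Rep_m$, and any such sum attains equality.
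\end{proof}

For Theorem~\ref{thm:dual} we work with the syndrome. For a distribution $P$ on $\F^d$, write $(\sigma_vP)(z)=P(z+v)$ and
\begin{align*}
\T_v^\theta P=\frac{1+\theta}{2}P+\frac{1-\theta}{2}\sigma_vP.
\end{align*}

\begin{lemma}
\label{lem:syndrome}
Let $\phi$ be convex and continuous on $[0,\infty)$, and twice differentiable on $(0,\infty)$. Put $\Phi(P)=\sum_z\phi(P(z))$. For all $v,w\in\F^d$ and $\theta,\theta'\in[0,1]$,
\begin{align*}
&\Phi(\T_v^\theta\T_w^{\theta'}P)+\Phi(\T_w^\theta\T_v^{\theta'}P)\\
&\qquad\leq\Phi(\T_v^\theta\T_v^{\theta'}P)+\Phi(\T_w^\theta\T_w^{\theta'}P).
\end{align*}
\end{lemma}

\begin{proof}
By continuity we may assume that $P>0$, $\theta=e^{-2\tau}$ and $\theta'=e^{-2\tau'}$, with $\tau,\tau'\geq0$. The operators $\sigma_v$ and $\sigma_w$ commute, and $\T_v^{\theta}=e^{\tau(\sigma_v-1)}$. For $0\leq s\leq\tau+\tau'$, let
\begin{align*}
P_s=e^{s(\sigma_v-1)}e^{(\tau+\tau'-s)(\sigma_w-1)}P,\qquad f(s)=\Phi(P_s).
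\end{align*}
With $\sigma=\sigma_{v+w}$ we have $\ddot P_s=(\sigma_v-\sigma_w)^2P_s=2(P_s-\sigma P_s)$. Pairing $z$ with $z+v+w$ gives
\begin{align*}
f''(s)&=\sum_z\phi''(P_s)\dot P_s^2\\
&\quad+\sum_z\big(\phi'(P_s)-\phi'(\sigma P_s)\big)(P_s-\sigma P_s)\geq0.
\end{align*}
Hence $f(\tau)+f(\tau')\leq f(\tau+\tau')+f(0)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Let $g^\perp_1,\ldots,g^\perp_n\in\F^{n-k}$ be the columns of a generator matrix of $C^\perp$, and let $S=\sum_iN_ig^\perp_i$ be the syndrome. Given $Y^n$, the codeword and the noise $N^n$ determine each other. The posterior of $N^n$ is its law given $(S,\Theta^n)$. Thus $H(X^n|Y^n)=n(1-t)-H(S|\Theta^n)$, that is,
\begin{align}
I_W(C)=nt-(n-k)+H(S|\Theta^n).
\label{eq:syn}
\end{align}

For a multiset $\nu$ with elements $z_1,z_2,\ldots$, let $F(\nu)$ be the entropy of $\sum_iN_iz_i$ given the reliabilities. Apply Lemma~\ref{lem:syndrome} with $\phi(x)=x\log x$, taking for $P$ the conditional law of this sum. Then average over all reliabilities. The two new reliabilities are i.i.d., so the two terms on the left of Lemma~\ref{lem:syndrome} have the same average. Hence $F$ is exchange-concave.

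Removing an independent summand cannot increase entropy. With $\cB_j=\{g^\perp_i:i\in T_j\}$, Lemma~\ref{lem:round} therefore gives
\begin{align*}
H(S|\Theta^n)\geq F(\nu_{\cB})\geq\E F(\nu_{\cB'})=\sum_{r=1}^{n-k}(1-J_{\ell_r}).
\end{align*}
Together with~\eqref{eq:syn}, this proves~\eqref{eq:dual}. The last assertion follows because~\eqref{eq:syn} also gives $I_W(\SPC_m)=mt-J_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}]
The order $\alpha=1$ has already been treated. Note that $M_q$ is multiplicative over direct sums.

(a) Let $q>1$. For uniform $U$ and the observations described by $\nu$, define
\begin{align*}
M_q(\nu)=\E\sum_{y}\Big(\sum_{u}\big(2^{-k}P_\Theta(y|u)\big)^{1/q}\Big)^q.
\end{align*}
Here $y$ ranges over the received bits, and the expectation is over the reliabilities $\Theta$. By Bayes' rule, $M_q(\nu_{\cB})=M_q(C)$ for $\cB_j=\{g_i:i\in T_j\}$. By Lemma~\ref{lem:round}, it suffices to show that $-M_q$ is exchange-concave.

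Fix $\Theta$ and $y$. For $a,b\in\{\pm1\}$, let $p_{ab}$ be the part of the inner sum in which $(-1)^{\langle v,u\rangle}=a$ and $(-1)^{\langle w,u\rangle}=b$. Add two observations, with reliabilities $\theta,\theta'$ and received signs $\varepsilon,\varepsilon'$. We prove the required inequality for each fixed $\Theta,y,\theta,\theta'$, after summing over the signs. By continuity we may assume that all $p_{ab}>0$ and that $\theta,\theta'<1$.

Given an input sign $a$, the probability of $\varepsilon$, raised to the power $1/q$, is $ce^{\beta\varepsilon a}$. The constants $c>0$ and $\beta\geq0$ depend only on $\theta$ and $q$. Define $c',\beta'$ likewise, and put
\begin{align*}
f(x)&=p_{++}e^x+p_{--}e^{-x},\\
g(z)&=p_{+-}e^z+p_{-+}e^{-z},\qquad \Psi(x,z)=(f(x)+g(z))^q.
\end{align*}
Let $x=\beta\varepsilon+\beta'\varepsilon'$ and $x^*=\beta\varepsilon-\beta'\varepsilon'$. According as the two new observations are of $(v,v)$, $(w,w)$, $(v,w)$ or $(w,v)$, the summand in $M_q$ is $(cc')^q$ times
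\begin{align*}
\Psi(x,x),\quad\Psi(x,-x),\quad\Psi(x,x^*),\quad\Psi(x,-x^*).
\end{align*}
Add the first two terms, subtract the last two, and sum over $\varepsilon,\varepsilon'$. The result is $\iint\Psi\,d\xi\,d\xi$, where
\begin{align*}
\xi=\delta_{s}+\delta_{-s}-\delta_{s'}-\delta_{-s'},\quad s=\beta+\beta',\quad s'=|\beta-\beta'|.
\end{align*}
The signed measure $\xi$ is the second derivative of the compactly supported function
\begin{align*}
K(x)=(s-|x|)_+-(s'-|x|)_+\geq0.
\end{align*}
Integrating by parts, the result equals
\begin{align*}
\iint K(x)K(z)\,\partial_x^2\partial_z^2\Psi(x,z)\,dx\,dz.
\end{align*}
Since $f''=f$ and $g''=g$,
\begin{align*}
\partial_x^2\partial_z^2\Psi&=q(q-1)(f+g)^{q-2}fg\\
&\quad\times\big[1+(q-2)(\gamma+\gamma')+(q-2)(q-3)\gamma\gamma'\big],
\end{align*}
where $\gamma=\frac{(f')^2}{f(f+g)}$ and $\gamma'=\frac{(g')^2}{g(f+g)}$. As $|f'|\leq f$ and $|g'|\leq g$, we have $\gamma+\gamma'\leq1$. For $1<q\leq2$, the first two terms in the bracket have a nonnegative sum, and the third is nonnegative. For $q\geq2$, the second term is nonnegative, and the third is at least $-1/4$. The integral is thus nonnegative. Summing over $y$ and averaging over $\Theta,\theta,\theta'$ proves that $-M_q$ is exchange-concave.

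(b) Let $q\in(0,\infty)\setminus\{1\}$. Write $\Pr(N=a|\Theta=\theta)^{1/q}=c(\theta)\Pr(\tilde N=a)$, where $\tilde N$ is a bit with $\E(-1)^{\tilde N}=\tilde\theta\in[0,1]$. By the description of the posterior in the proof of Theorem~\ref{thm:dual},
\begin{align*}
M_q(C)=\E\Big[\prod_ic(\Theta_i)^q\sum_{z}\tilde P(z)^q\Big],
\end{align*}
where $\tilde P$ is the law of $\sum_i\tilde N_ig^\perp_i$ given $\Theta^n$, the $\tilde N_i$ being conditionally independent. This formula defines $M_q$ for any multiset of columns.

Apply Lemma~\ref{lem:syndrome} with the convex function $\phi(x)=(q-1)x^q$ and the reliabilities $\tilde\theta,\tilde\theta'$. The factor $\prod_ic(\Theta_i)^q$ is the same in all four terms. After averaging we find that $(1-q)M_q$ is exchange-concave. Lemma~\ref{lem:round} gives
\begin{align*}
(q-1)M_q(C)\leq(q-1)M_q(\SPC_m)^{n-k},
\end{align*}
which is the claim for finite $\alpha\neq1$. The case $\alpha=\infty$ follows by letting $q\to0$.
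\end{proof}

\section{Information Combining}
\label{sec:comb}

Now let $X$ be any random variable and $W$ any channel, both on finite alphabets. Let $Y^m$ consist of $m$ outputs of $W$ on the same input $X$, and let $Y$ be a single output. It was shown in~\cite[Theorem 2]{EOS} that
\begin{align}
I(X;Y^m)\geq\frac{1-(1-\eta)^m}{\eta}\,I(X;Y),
\label{eq:EOScomb}
\end{align}
provided that $0<\eta\leq1$ and $I(V;Y)\leq\eta I(V;X)$ for all Markov chains $V-X-Y$. This bound can be far from the truth. If $Y$ reveals some nonconstant function of $X$ exactly, then $\eta=1$, and the right-hand side does not grow with $m$.

The information bottleneck curve~\cite{WW75,TPB99} is
\begin{align*}
\mathrm{IB}(R)=\sup\{I(V;Y):I(V;X)\leq R,\ V-X-Y\}.
\end{align*}
For $\lambda\geq1$, define the single-letter quantity
\begin{align*}
L(\lambda)&=\inf_{V-X-Y}\big[I(V;X)+\lambda I(X;Y|V)\big]\\
&=\inf_{R\geq0}\big[R+\lambda\big(I(X;Y)-\mathrm{IB}(R)\big)\big].
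\end{align*}

\begin{theorem}
\label{thm:IB}
For every source and channel on finite alphabets, every integer $m\geq1$ and every $\lambda\geq1$,
\begin{align}
\big(1-(1-1/\lambda)^m\big)L(\lambda)\leq I(X;Y^m)\leq L(m).
\label{eq:IB}
\end{align}
In particular, $(1-1/e)L(m)\leq I(X;Y^m)\leq L(m)$, and no larger universal constant can replace $1-1/e$.
\end{theorem}

\begin{proof}
Generate $V$ from $X$, independently of $Y^m$ given $X$. Then
\begin{align*}
I(X;Y^m)&\leq I(X;V)+I(X;Y^m|V)\\
&\leq I(X;V)+mI(X;Y|V),
\end{align*}
which proves the upper bound. For the lower bound, put $a_j=I(X;Y^j)$. The choice $V=Y^j$, with $Y=Y_{j+1}$, gives $L(\lambda)\leq a_j+\lambda(a_{j+1}-a_j)$. Equivalently,
\begin{align*}
L(\lambda)-a_{j+1}\leq(1-1/\lambda)(L(\lambda)-a_j).
\end{align*}
Iterating from $a_0=0$ proves~\eqref{eq:IB}. Taking $\lambda=m$ gives the constant $1-1/e$.

For sharpness, let $W$ reveal $X$ with probability $1/m$ and erase it otherwise. Then $I(X;Y|V)=H(X|V)/m$, so $L(m)=H(X)$. On the other hand, $I(X;Y^m)=(1-(1-1/m)^m)H(X)$. Now let $m\to\infty$.
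\end{proof}

\begin{remark}
For $\lambda=1/\eta$, a constant $V$ attains the infimum, so~\eqref{eq:IB} reduces to~\eqref{eq:EOScomb}. Using the bottleneck curve in place of $\eta$ was suggested in~\cite{EOS} for a fair bit sent over a BSC. The point of Theorem~\ref{thm:IB} is that doing so loses at most a universal factor. The iteration in the proof is the one used to analyze the greedy algorithm in~\cite{NWF78}.
\end{remark}

\section{Applications}
\label{sec:app}

We return to BMS channels and consider an arbitrary $[n,k]$ binary linear code. Extend $I_m$ and $J_m$ to real $\mu\geq0$ by linear interpolation.

\begin{definition}
The generalized Hamming weight $d_r$ is the smallest support size of an $r$-dimensional subcode of $C$~\cite{Wei91}, with $d_0=0$. The \emph{slopes} $\mu_1\leq\cdots\leq\mu_k$ of $C$ are the successive increments of the lower convex envelope of $r\mapsto d_r$ on $\{0,\ldots,k\}$.
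\end{definition}

Up to normalization, these are the Harder--Narasimhan slopes of~\cite{Ran19}.

\begin{theorem}
\label{thm:slopes}
Let $C$ be an $[n,k]$ binary linear code with slopes $\mu_r$, and let $\mu_r^\perp$ be the slopes of $C^\perp$. For every BMS channel $W$ of capacity $t$,
\begin{align}
\sum_{r=1}^kI_{\mu_r}\leq I_W(C)&\leq\sum_{r=1}^k\min\{1,t\mu_r\},\label{eq:slopes}\\
I_W(C)&\geq nt-\sum_{r=1}^{n-k}J_{\mu_r^\perp}.\label{eq:dualslopes}
\end{align}
For any positive integers $\mu_1\leq\cdots\leq\mu_k$, some code with these slopes attains the lower bound in~\eqref{eq:slopes}. Moreover, there are codes whose slopes are these integers, each repeated $b$ times, that attain the upper bound up to $o(b)$ as $b\to\infty$.
\end{theorem}

\begin{proof}
Let $\rk(T)$ be the rank of $\{g_i:i\in T\}$. For real $x\geq0$,
\begin{align}
\Gamma(x)&:=\min_{T\subset[n]}\big[x\rk(T)+n-|T|\big]\nonumber\\
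&=\min_{0\leq r\leq k}\big[x(k-r)+d_r\big]=\sum_{r=1}^k\min\{x,\mu_r\}.
\label{eq:Gamma}
\end{align}
The two minima agree because the codewords that vanish on $T$ form a subcode of dimension $k-\rk(T)$. The last equality holds because the second minimum is unchanged when $d_r$ is replaced by its convex envelope $\mu_1+\cdots+\mu_r$.

Revealing $X_T$ shows that $I_W(C)\leq\rk(T)+t(n-|T|)$ for every $T$. For $t>0$ the best such bound is $t\,\Gamma(1/t)$, which is the upper bound in~\eqref{eq:slopes}. The case $t=0$ is trivial.

For the lower bound we use the matroid partition theorem~\cite{EF65}. Given matroids on a set $E$ with rank functions $r_1,\ldots,r_m$, it states that $E$ can be partitioned into sets $T_1,\ldots,T_m$, with $T_j$ independent in the $j$th matroid, if and only if $|T|\leq\sum_jr_j(T)$ for all $T\subset E$.

Let $E=\{i:g_i\neq0\}$ and $\rho_j=\Gamma(j)-\Gamma(j-1)$. By~\eqref{eq:Gamma}, the $\rho_j$ are nonincreasing nonnegative integers with sum $d_k=|E|$. For the indices with $\rho_j>0$, take the truncated rank functions $r_j(T)=\min\{\rk(T),\rho_j\}$. Given a nonempty $T\subset E$, let $l$ be the number of indices with $\rho_j\geq\rk(T)$. Then
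\begin{align*}
\sum_jr_j(T)=l\rk(T)+|E|-\Gamma(l)\geq|T|,
\end{align*}
where we used the set $T\cup([n]\setminus E)$ in the definition of $\Gamma(l)$. Hence $E$ splits into independent sets $T_j$ with $|T_j|\leq\rho_j$. Since $\sum_j\rho_j=|E|$, we have $|T_j|=\rho_j$. (These sizes form the rank partition of~\cite{DdS90}.) Theorem~\ref{thm:main}(a) now gives
\begin{align*}
I_W(C)\geq\sum_j\rho_j(I_j-I_{j-1})=\sum_{r=1}^kI_{\mu_r}.
\end{align*}
The equality follows from $\rho_j=\sum_r(\min\{j,\mu_r\}-\min\{j-1,\mu_r\})$. The same partition for $C^\perp$, with Theorem~\ref{thm:dual} and with $1-J_j$ in place of $I_j$, gives~\eqref{eq:dualslopes}.

We turn to tightness. The function $\Gamma$ determines the slopes and is additive over direct sums. So the slopes of a direct sum are those of its summands, taken together. If a code splits into $m$ information sets, then $\rk(T)\geq|T|/m$ for all $T$, and all its slopes equal $m$. In particular, the direct sum of the codes $\Rep_{\mu_r}$ attains the lower bound.

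For the upper bound, it suffices to find codes of dimension $b$ that split into $m$ information sets and have $I_W(C)\geq b\min\{1,mt\}-o(b)$. We use a standard random coding argument. Encode $u$ as $x(u)=(A_1u,\ldots,A_mu)$, with independent uniform invertible $b\times b$ matrices $A_j$. By symmetry, assume that the zero word is sent. Let $\Lambda_i$ be the likelihood ratio of input $1$ to input $0$ at coordinate $i$, so that $\E\log(1+\Lambda_i)=1-t$. For a fixed code,
\begin{align*}
H(U|Y^n)=\E\log\Big(1+\sum_{u\neq0}\ \prod_{i:x_i(u)=1}\Lambda_i\Big).
\end{align*}
For $u\neq0$, the word $x(u)$ takes any given value with probability at most $(2^b-1)^{-m}\leq2^{m-mb}$. By Jensen's inequality, the average of $H(U|Y^n)$ over the matrices is at most
\begin{align*}
1+m+\E\Big(b-\sum_{i=1}^{mb}\big(1-\log(1+\Lambda_i)\big)\Big)_+.
\end{align*}
By the law of large numbers in $L^1$, this equals $b(1-mt)_++o(b)$, as required.
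\end{proof}

For many algebraic codes, only the rate is needed.

\begin{corollary}
Let $C$ be a binary linear code of rate $0<R<1$ whose automorphism group is transitive on the coordinates, for example a cyclic code. For every BMS channel $W$ of capacity $t$,
\begin{align*}
\frac{I_W(C)}{n}\geq\max\big\{R\,I_{1/R},\ t-(1-R)J_{1/(1-R)}\big\}.
\end{align*}
If $R=1/m$ for an integer $m$, then $C$ splits into $m$ information sets.
\end{corollary}

\begin{proof}
The image of an information set under a uniformly random automorphism contains each coordinate with probability $R$. Its intersection with $T$ is independent, so $\rk(T)\geq R|T|$. By~\eqref{eq:Gamma}, $\Gamma(x)=\min\{kx,n\}$, and all slopes of $C$ equal $1/R$. The dual code has the same automorphisms, so its slopes equal $1/(1-R)$. Now apply Theorem~\ref{thm:slopes}. If $R=1/m$, the partition in its proof has $\rho_1=\cdots=\rho_m=k$.
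\end{proof}

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Suppose that $\cB$ is not nested. Choose $i,j$ such that $\cB_i\setminus\cB_j$ and $\cB_j\setminus\cB_i$ are both nonempty. We claim that there are $v\in\cB_i\setminus\cB_j$ and $w\in\cB_j\setminus\cB_i$ such that both
\begin{align}
(\cB_i\setminus\{v\})\cup\{w\}\quad\text{and}\quad(\cB_j\setminus\{w\})\cup\{v\}
\label{eq:swap}
\end{align}
are linearly independent.

Assume first that some $v\in\cB_i\setminus\cB_j$ lies in the span of $\cB_j$. Write $v$ as a sum of distinct elements of $\cB_j$. Since $v$ is not in the span of $\cB_i\setminus\{v\}$, some summand $w$ is not in that span. As $v\notin\cB_j$, we have $w\neq v$, and so $w\notin\cB_i$. The first set in~\eqref{eq:swap} is independent by the choice of $w$. The second is independent because $w$ occurs in the expansion of $v$. The case where an element of $\cB_j\setminus\cB_i$ lies in the span of $\cB_i$ is symmetric. If neither case occurs, any pair $v,w$ will do. This proves the claim.

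Now toss a fair coin. On heads, replace $\cB_i$ by the first set in~\eqref{eq:swap}. On tails, replace $\cB_j$ by the second. Repeat until the tuple is nested, choosing $i,j,v,w$ by a fixed rule. The sizes of the sets and their independence are preserved, and the procedure does not depend on $F$.

Each step changes the multiplicity function $\nu$ by $\pm(e_v-e_w)$, with equal probabilities. It thus increases $\sum_z\nu(z)^2$ by $2$ in conditional expectation. This sum never exceeds $m\sum_j|\cB_j|$, so the expected number of steps is finite. The procedure therefore stops almost surely, at a nested tuple $\cB'$.

By~\eqref{eq:exchange}, no step increases the expectation of $F$. There are finitely many tuples, so bounded convergence gives $F(\nu_{\cB})\geq\E F(\nu_{\cB'})$. The vectors $v,w$ in every step are distinct and nonzero. Under the additional assumptions of the lemma, the first step therefore strictly decreases the expectation.
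\end{proof}

\end{document}
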